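# Optimal Adaptive Contraction Theorem for Search With a Limited Number of Stages

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Optimal Contraction Theorem of Chen *et al.* concerns the cost of reaching a target of relative measure $\eta$ with probability $1-\delta$ through $k$ stages whose regions and sample sizes are fixed beforehand. In this paper, the cost is minimized over all adaptive $k$-stage policies. The model is idealized: a policy can sample uniformly from any member of a nested family of regions that it has already hit, and it observes the measure of the smallest member containing each sample. First, the optimal failure probability is determined within a factor $\sqrt k$, for every budget and every $\eta$. This gives the minimal cost, up to rounding, with relative error $O(\ln k/(k+\ln(1/\delta)))$. Then, for fixed $k$ and $\eta$, the exact asymptotics of the failure probability are found. They show that the earlier cost is asymptotically $k$ times the minimum as $\delta\to0$. Finally, when stages carry a price, the minimal mean cost, an optimal rule, and the optimal number of stages are obtained exactly.**

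***Index Terms*—Exploitation, exploration, optimal contraction theorem, optimal stopping, prophet inequality, pure adaptive search.**

## I. Introduction

An optimizer that narrows its search scope must decide how long to explore each region before exploiting what it has found. Chen, Xin, Peng, Dou, and Zhang [1] studied this decision for a chain of shrinking regions that ends at the optimal field (*OF*), a target of relative measure $\eta$. Each stage takes a preset number of uniform samples and has to hit the next region. Their Optimal Contraction Theorem, derived for a confidence level $P$ tending to one, prescribes equal contracting ratios and equal sample sizes. With $k$ stages the cost is
$$T(k)=\frac{k\ln(1-P^{1/k})}{\ln(1-\eta^{1/k})},\tag{1}$$
and the recommended number of stages is about $\log_2(1/\eta)$. Policies that react to their samples are not considered.

Related research falls into two groups. The first studies sampling from nested sets. Pure adaptive search [2], [3] contracts after every sample, and hesitant adaptive search [4] allows steps without improvement. For pure adaptive search, the number of samples that precede the first hit of the target is Poisson with mean $\ln(1/\eta)$; the same law underlies the last-particle method [5]. This describes unlimited contraction. Levels and sample sizes have also been optimized in multilevel splitting [6], where the criterion is the variance of an estimator.

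The second group studies the online selection of $k$ out of $N$ random rewards [7]. The expected total has been compared closely with that of a prophet who sees all rewards in advance [8]–[11]. A confidence level, however, requires the probability of missing a target total. For that criterion, Baharian and Jacobson gave a dynamic program with an approximation scheme [12] and analyzed the long-run reward per task [13]. We know of no earlier comparison of this probability with the prophet's that is uniform in the horizon and the target.

The objective of this paper is to find the cost of the best adaptive policy with a given number of stages, in the model of Section II. The main step is such a uniform comparison for exponential rewards, with a constant that is optimal within a factor of two. Section II defines the policies. Section III states the theorem. Section IV compares it with (1), and Section V concludes. The theorem is proved in the Appendices.

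## II. Policy Characterization Based on the Definitions of Depth and Stage

Let the search space $\mathcal B$ carry a uniform probability measure $\sigma$. Let $0<\eta<1$ and $L=\ln(1/\eta)$. We assume a decreasing family of regions $\mathcal S_x$, $x\ge0$, with
$$\mathcal S_0=\mathcal B,\qquad \sigma(\mathcal S_x)=e^{-x},\qquad \mathcal S_L=OF.$$
The upper level sets of an objective function whose values have a continuous distribution form such a family.

*Definition 1—depth:* The depth of a point is the supremum of the $x$ for which it lies in $\mathcal S_x$.

A uniform sample from $\mathcal S_x$ has depth $x+\xi$, where the *gain* $\xi$ is exponential with mean one.

*Definition 2—policy:* Let $y_{n-1}$ be the greatest depth among the first $n-1$ samples, with $y_0=0$. At step $n$, a policy chooses $x_n\in[0,y_{n-1}]$, samples uniformly from $\mathcal S_{x_n}$, and observes the depth. Its choice may depend on $\eta$, the budget, all earlier depths, and independent randomness. It succeeds when a sample enters *OF*.

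*Definition 3—stage:* A stage begins at step $1$ and at each step $n$ with $x_n>\max_{l<n}x_l$. A $k$-stage policy uses at most $k$ stages.

Thus dilation and return to an earlier region are free. As in [1], a region must be hit before the search contracts to it, and local search inside *OF* is not counted. The preset schedules of [1] are special policies. They use only the membership of samples in $k$ prescribed regions, whereas a general policy may use the depths.

The gains $\xi_1,\xi_2,\dots$ are independent, and the stages divide them into consecutive blocks. During a stage, the greatest depth increases by at most the largest gain of that block. Equality holds if the whole stage samples from the deepest region available at its start. Since the gains are observed, any policy can be replaced by one of this form with the same blocks. The problem is therefore to cut the gains online into at most $k$ blocks so that the block maxima sum to at least $L$.

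## III. Optimal Adaptive Contraction Theorem

*Definition 4—optimal failure probability:* $F_{n,j}(x)$ is the least probability that the block maxima sum to less than $x$, with $n$ samples and at most $j$ blocks. It is zero for $x\le0$. The minimal cost at confidence $P=1-\delta\in(0,1)$ is
$$N^*=\min\{N:F_{N,k}(L)\le\delta\}.$$

*Definition 5—reference cost:* Let $S_{n,j}$ be the sum of the $\min(n,j)$ largest of $\xi_1,\dots,\xi_n$. Put
$$G_{n,j}(x)=\Pr(S_{n,j}<x),\qquad N_0=\min\{N:G_{N,k}(L)\le\delta\}.$$

No optimization over policies is involved in $N_0$. By Rényi's representation [14], the $l$th largest gains, $1\le l\le n$, are jointly distributed as $\sum_{i=l}^n\xi_i/i$. Hence
$$S_{n,j}\overset{d}{=}\sum_{i=1}^n\min(1,j/i)\,\xi_i.\tag{2}$$

Two constants and one function enter the result:
$$C_k=\frac{k!\,e^{k-1}}{k^k},\qquad 
R_k=\prod_{m=1}^{k-1}e^{m/(m+1)}\left(1+\int_0^\infty\frac{m\,e^{-y}\,dy}{m^2+(m+1)y}\right),$$
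$$Q_k(v)=1+\sum_{i=1}^k\frac{(v-(i-1)c)_+^{\,i}}{i!}.$$
Here $c\ge0$ is a parameter and $a_+=\max(a,0)$. Stirling's inequality $k!\le e\sqrt k\,(k/e)^k$ gives $C_k\le\sqrt k$.

*Theorem 1—optimal adaptive contraction theorem:* In the model of Section II, the following hold for all $0<\eta<1$ and $k\ge1$.

1) *Failure probability.* For every $N\ge1$,
$$G_{N,k}(L)\le F_{N,k}(L)\le\min\{C_kG_{N,k}(L),\;G_{N,k}(L+\ln k)\}.\tag{3}$$

2) *Minimal cost.* For every $0<\delta<1$,
$$N_0\le N^*\le\lceil(1+\varepsilon)N_0\rceil,\qquad 
\varepsilon=\min\left\{\frac{4\ln k}{k},\frac{\ln C_k}{\ln(1/\delta)}\right\},\tag{4}$$
where $\lceil\cdot\rceil$ rounds upward.

3) *High confidence.* For every $N\ge1$,
$$1\le\frac{F_{N,k}(L)}{(1-\eta^{1/k})^N}\le e^{k-1}.\tag{5}$$
For fixed $k$ and $\eta$, this ratio tends to $R_k$ as $N\to\infty$, and so
$$N^*=\left\lceil\frac{\ln(R_k/\delta)+o(1)}{-\ln(1-\eta^{1/k})}\right\rceil\qquad(\delta\to0).\tag{6}$$
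Moreover, $R_k>e^{k-1}/2$, and $C_k$ in (3) cannot be replaced by $C_k/2$ for any $k$.

4) *Mean cost.* Let each sample cost $1$ and each stage after the first cost $c\ge0$. The least expected cost of entering *OF* with a $k$-stage policy is the unique $V_k>1$ with
$$Q_k(V_k-1)=1/\eta.\tag{7}$$
The following rule attains it. Suppose that the current region has measure $M\eta$ and that $j$ stages remain, including the current one. Solve $Q_j(v)=M$, and sample until the region of measure $Q_{j-1}(v-c)\eta$ is hit. Unless that sample lies in *OF*, contract to its depth and repeat.

5) *Number of stages.* If $c>0$, then $V_k$ decreases strictly in $k$ up to
$$k^*=\min\{k\ge1:Q_k(kc)\ge1/\eta\}$$
and is constant from there on. In particular, one stage is optimal exactly when $\eta\ge1/(1+c)$.

Items 1), 2), and 3) are proved in Appendices A, B, and C, respectively. Items 4) and 5) are proved in Appendix D.

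The error in (4) does not depend on $\eta$, and
$$\varepsilon\le\frac{4.5\ln k}{k+\ln(1/\delta)}.$$
It therefore vanishes when the number of stages grows or the confidence tends to one, whatever the relation between the parameters. The upper bounds in (3) are achieved by policies that use or discard each gain at once. Thus (3) is also a prophet inequality for the criterion of [12], in the case of selecting $k$ independent, identically distributed exponential rewards.

## IV. Numerical Examples, Analysis, and Discussion

*Example I—A Fixed Number of Stages:* By (5),
$$\left\lceil\frac{\ln(1/\delta)}{-\ln(1-\eta^{1/k})}\right\rceil\le N^*\le\left\lceil\frac{k-1+\ln(1/\delta)}{-\ln(1-\eta^{1/k})}\right\rceil.\tag{8}$$
Over the same denominator, (1) has numerator $k\ln(k/\delta)+o(1)$ as $\delta\to0$. Hence $T(k)/N^*\to k$. Table I evaluates these formulas.

TABLE I. Costs for $\eta=10^{-6}$, $P=0.99$, and $c=0$

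| $k$ | $T(k)$ | Range of $N^*$ from (8) | $k\eta^{-1/k}$ | $V_k$ |
|---|---|---|---|---|
| 2 | 10586 | 4603–5603 | 2000 | 1414.2 |
| 3 | 1702 | 459–658 | 300 | 181.7 |
| 6 | 364 | 44–92 | 60 | 29.8 |

*Remark:* The fourth column is the mean cost of waiting for a hit in each of $k$ stages with equal preset ratios. For $c=0$, (7) reads
$$\sum_{i=0}^k\frac{(V_k-1)^i}{i!}=\frac1\eta.$$
Thus $V_k\sim(k!/\eta)^{1/k}$ as $\eta\to0$ with $k$ fixed, which is smaller by a factor tending to $e$ for large $k$. Letting $k\to\infty$ with $\eta$ fixed recovers the known mean $1+\ln(1/\eta)$ of pure adaptive search.

*Example II—A Fixed Confidence Level:* Let $\Phi$ be the standard normal distribution function. For fixed $P$, as $k\to\infty$ and uniformly for $L\ge2k$,
$$N^*=\frac ke\,\eta^{-1/k}\left[1+\Phi^{-1}(P)\sqrt{\frac{2-e\eta^{1/k}}{k}}+O\!\left(\frac{\ln k}{k}\right)\right].\tag{9}$$

To prove this, write $N=(k/e)\eta^{-1/k}e^\zeta$ with $\zeta\sqrt k$ bounded. Then $N>k$ for large $k$. By (2), $S_{N,k}$ has mean $L+k\zeta+O(1)$ and variance $k(2-e\eta^{1/k})+O(\sqrt k)$. The third absolute central moments of its summands total $O(k)$. The Berry–Esseen theorem gives
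$$1-G_{N,k}(L)=\Phi\!\left(\zeta\sqrt{k/(2-e\eta^{1/k})}\right)+O(k^{-1/2}).$$
Since $G_{N,k}(L)$ decreases in $N$, (9) holds for $N_0$ with error $O(1/k)$. Now apply (4).

*Remark:* In this range $T(k)$ has order $k(\ln k)\eta^{-1/k}$, so it exceeds the minimal cost by a factor of order $\ln k$.

## V. Conclusion and Prospect

In the nested-region model, the minimal mean cost of $k$-stage search is given exactly by (7). The minimal cost at a given confidence is determined to first order, up to rounding, whenever $k+\ln(1/\delta)\to\infty$. In the high-confidence limit considered in [1], adaptivity saves a factor of $k$, and no $k$-stage policy saves more.

When $k$ and $P$ are both fixed, (4) and (8) leave a constant-factor gap. Also, the policies need uniform sampling from the regions and knowledge of the depths, which a black-box objective does not generally supply. The cost of estimating the depths remains to be studied.

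## Appendix A
## Analysis of the Failure Probability $F_{n,j}(x)$

Block maxima are distinct gains, so $F_{n,j}\ge G_{n,j}$. Equality holds if $j=1$ or $n\le j$. In the remaining case, $n>j\ge2$, put
$$m=j-1,\qquad A=S_{n-1,m},\qquad B=S_{n-1,j},\qquad \rho=C_j/C_m=e(m/j)^m>1.$$
We write $\mathbb E[Z;\mathcal E]$ for $\mathbb E[Z\mathbf 1_{\mathcal E}]$.

*Lemma 1:* Let $x>0$.

(a) There is $a\in(0,x]$ with
$$\mathbb E[e^A\mid A<a]=\mathbb E[e^A\mid B<x],\qquad \Pr(A<a)\le\rho\Pr(B<x).$$

(b) There is $b>0$ with
$$\Pr(A<b)=\Pr(B<x),\qquad \mathbb E[e^A;B<x]\le e^{\min(1/j,\;x-b)}\,\mathbb E[e^A;A<b].$$

*Proof:* We deform $B$ continuously into $A$.

*Step 1: Interpolation.* Let $Y$ be the $j$th largest of $n-1$ gains. Its density $f(y)$ is proportional to $e^{-jy}(1-e^{-y})^r$, where $r=n-1-j\ge0$. By lack of memory,
$$A=mY+\Gamma,\qquad B=jY+\Gamma,$$
where $\Gamma$ is independent of $Y$ and is a sum of $m$ independent unit exponentials. Let $\gamma$ be its distribution function. For $t\in[m,j]$ and $z>0$, define the smooth functions
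$$D(t,z)=\Pr(tY+\Gamma<z)=\int_0^{z/t}f(y)\gamma(z-ty)\,dy,$$
$$\Psi(t,z)=\mathbb E[e^A;tY+\Gamma<z]=\int_0^{z/t}f(y)e^{my}\frac{(z-ty)^m}{m!}\,dy.$$

Let $\langle\cdot\rangle_\lambda$ denote expectation under the law $\nu_\lambda$ on $(0,z)$ with density proportional to
$$g^{m-1}e^{\lambda g}\phi(g),\qquad \phi(g)=(1-e^{(g-z)/t})^r.$$
Put $\lambda_1=j/t-1\ge0$, $\lambda_2=1/t$, and $s=\lambda_2-\lambda_1=1-m/t\in[0,1/j]$. With $(m)_i=m(m+1)\cdots(m+i-1)$, set
$$\mu_l=\langle g\rangle_{\lambda_l},\qquad a_i=\frac{\langle g^i\rangle_{\lambda_1}}{(m)_i},\qquad \alpha=\sum_{i\ge1}a_i,\qquad \beta=\frac{\mu_2}{m}.$$

After the substitution $g=z-ty$, the integrands of the partial derivatives $D_z$ and $\Psi_z$ are proportional to the densities of $\nu_{\lambda_1}$ and $\nu_{\lambda_2}$. Also $\gamma(g)=\gamma'(g)\sum_{i\ge1}g^i/(m)_i$. Therefore
$$D=\alpha D_z,\quad D_t=-\frac{z-\mu_1}{t}D_z,\qquad \Psi=\beta\Psi_z,\quad \Psi_t=-\frac{z-\mu_2}{t}\Psi_z.$$
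Along any differentiable path $z(t)$, it follows that
$$\alpha(\ln D)'=z'-\frac{z-\mu_1}{t},\qquad \beta(\ln\Psi)'=z'-\frac{z-\mu_2}{t}.\tag{A1}$$

*Step 2: Moment inequalities.* We claim that
$$\beta\le a_1+s(\alpha-a_1),\tag{A2}$$
$$m\mu_2\le j\mu_1,\tag{A3}$$
$$\mu_2-\mu_1\le s\mu_2(z-\mu_1).\tag{A4}$$
We prove these for every real $r>0$. The case $r=0$ follows by dominated convergence.

Let $\psi=-\phi'/\phi$. Both $\psi(g)$ and $\psi(g)e^{-g/t}$ are positive and increasing. Since $\phi(z)=0$, integration by parts gives
$$(m+i)\langle g^i\rangle_\lambda=\langle g^{i+1}(\psi-\lambda)\rangle_\lambda,\qquad i\ge0.\tag{A5}$$
The nondecreasing functions $g^i$ and $\psi-\lambda$ have nonnegative covariance under the law proportional to $g\,d\nu_\lambda$. By (A5), this says
$$(m+i)\langle g^i\rangle_\lambda\langle g\rangle_\lambda\ge m\langle g^{i+1}\rangle_\lambda.$$
Thus $a_{i+1}\le a_1a_i$, an instance of the classical moment inequalities for log-concave functions [15].

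Let $c_i=s^i(m)_i/i!$. For $i\ge1$,
$$\frac{ic_i}{m}=s\prod_{l=1}^{i-1}\frac{s(m+l)}{l}\le s,$$
because $s\le1/(m+1)$. Expanding the exponentials, we obtain
$$\beta=\frac{\langle ge^{sg}\rangle_{\lambda_1}}{m\langle e^{sg}\rangle_{\lambda_1}}
=\frac{\sum_{i\ge0}c_i(1+i/m)a_{i+1}}{\sum_{i\ge0}c_ia_i}
\le a_1+s\sum_{i\ge1}a_{i+1},$$
since $\sum_{i\ge0} c_ia_i\ge1$. This is (A2).

By (A5) with $\lambda=0$ and $i=0,1$, the law proportional to $g\psi\,d\nu_0$ has mean $(j/m)\langle g\rangle_0$. Its density with respect to $\nu_{\lambda_2}$ is proportional to the increasing function $g\psi(g)e^{-g/t}$. Hence that mean is at least $\mu_2$. Since $\lambda_1\ge0$, we have $\langle g\rangle_0\le\mu_1$, and (A3) follows.

Finally, the derivative of $\langle g\rangle_\lambda$ in $\lambda$ is the variance of $\nu_\lambda$. As $0<g<z$, this variance is at most $\langle g\rangle_\lambda(z-\langle g\rangle_\lambda)$. On $[\lambda_1,\lambda_2]$ it is therefore at most $\mu_2(z-\mu_1)$, which proves (A4).

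*Step 3: Proof of (a).* By (A2), $\beta<\alpha$, so $\partial_z\ln(\Psi/D)>0$. As $z$ runs from $0$ to $\infty$, the ratio $\Psi/D$ runs from $1$ to $\mathbb Ee^A=\infty$. The implicit function theorem gives a differentiable path on $[m,j]$ with $z(j)=x$ along which $\Psi/D$ is constant. By (A1) and (A2),
$$-(\ln D)'=\frac{(\mu_2-\mu_1)/t}{\alpha-\beta}=\frac{(1-s)(\beta-a_1)}{\alpha-\beta}\le s.$$
Since $\int_m^j(1-m/t)\,dt=\ln\rho$, the number $a=z(m)$ satisfies both displayed conditions of (a).

It remains to check that $a\le x$. Given $A=v$, the density of $Y$ is proportional to $f(y)e^{my}(v-my)^{m-1}$ on $(0,v/m)$. These laws increase with $v$ in likelihood ratio order. Thus
$$\Pr(B<x\mid A=v)=\Pr(Y<x-v\mid A=v)$$
is nonincreasing in $v$, and it vanishes for $v\ge x$. Hence $\mathbb E[e^A\mid B<x]\le\mathbb E[e^A\mid A<x]$. Strict monotonicity of $\Psi/D$ in $z$ gives $a\le x$.

*Step 4: Proof of (b).* Take the path with $z(j)=x$ along which $D$ is constant. Then $z'=(z-\mu_1)/t$. By (A1), (A3), (A4), and $ms\le1$,
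$$(\ln\Psi)'=\frac{m(\mu_2-\mu_1)}{t\mu_2}\le\min\{1/j,\;z'\}.$$
Integrate over $[m,j]$ and put $b=z(m)$. ∎

*Proof of item 1):* A policy may ignore its first gain or close the first block immediately after it. Therefore
$$F_{n,j}(x)\le\mathbb E\min\{F_{n-1,j}(x),\,F_{n-1,m}(x-\xi)\}.\tag{A6}$$
Let $\xi$ be independent of $(A,B)$. Since $S_{n,j}$ is distributed as $\max(B,A+\xi)$,
$$G_{n,j}(x)=\mathbb E[1-e^{A-x};B<x].\tag{A7}$$
For $v\le z$, we also have
$$\mathbb E\min\{\Pr(A<v),G_{n-1,m}(z-\xi)\}=\Pr(A<v,\,A+\xi<z)=\mathbb E[1-e^{A-z};A<v].\tag{A8}$$

Take $a$ from Lemma 1 and put $\rho'=\Pr(A<a)/\Pr(B<x)\le\rho$. Equations (A7) and (A8) give
$$\mathbb E\min\{G_{n-1,j}(x),\,G_{n-1,m}(x-\xi)/\rho'\}=G_{n,j}(x).$$
Consequently,
$$\mathbb E\min\{C_jG_{n-1,j}(x),\,C_mG_{n-1,m}(x-\xi)\}\le C_jG_{n,j}(x).\tag{A9}$$

Next take $b$ from Lemma 1 and put $d=\min(1/j,x-b)$. Since $d\le1/j$ and $b\le x-d$,
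$$\mathbb E\min\{G_{n-1,j}(x),\,G_{n-1,m}(x-1/j-\xi)\}\le\mathbb E[1-e^{A-x+d};A<b]\le G_{n,j}(x).\tag{A10}$$

Let $\Delta_j=\sum_{i=2}^j1/i\le\ln j$. We prove by induction on $n$ that
$$F_{n,j}(x)\le C_jG_{n,j}(x),\qquad F_{n,j}(x)\le G_{n,j}(x+\Delta_j).$$
Both are immediate if $x\le0$, $j=1$, or $n\le j$. Otherwise, the first follows from (A6) and (A9). The second follows from (A6) and from (A10) applied at $x+\Delta_j$. ∎

## Appendix B
## Analysis of the Minimal Cost $N^*$

The inequality $N_0\le N^*$ follows from (3). Equality holds if $k=1$ or $N_0\le k$, so assume $N_0>k\ge2$. Write $G_n=G_{n,k}$. We treat the two entries of $\varepsilon$ separately.

Let $\mathcal K_n\subset[0,1]^n$ be the set of vectors $(e^{-\xi_1},\dots,e^{-\xi_n})$ with $S_{n,k}<L$. Its volume is $G_n(L)$, and deleting any coordinate maps it into $\mathcal K_{n-1}$. The Loomis–Whitney inequality [16] states that the $(n-1)$th power of the volume of a set in $\mathbb R^n$ is at most the product of the volumes of these $n$ projections. Hence $G_n(L)^{1/n}$ is nonincreasing. If $N\ge(1+\ln C_k/\ln(1/\delta))N_0$, then
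$$F_{N,k}(L)\le C_kG_N(L)\le C_k\delta^{N/N_0}\le\delta.$$

For the other entry, let $n>k$ and $x>0$. By (2), $S_{n,k}$ is distributed as $S_{n-1,k}$ plus an independent exponential of mean $k/n$. Thus
$$G_{n-1}(x)=(1+\theta k/n)\,G_n(x),\qquad \theta=G_n'(x)/G_n(x).$$
The function $G_n$ is log-concave, being the distribution function of a sum of independent exponentials. Put $d_n=\ln(1+k/n)$. If $\theta\le1$, then
$$G_n(x+d_n)\le(1+k/n)^\theta G_n(x)\le G_{n-1}(x).$$
If $\theta>1$, then $G_n(x)\le e^{-d_n}G_{n-1}(x)$.

Apply these alternatives successively for $n=N_0+1,\dots,N$. We obtain $a,b\ge0$ with $G_N(L+a)\le e^{-b}\delta$ and
$$a+b=\sum_{n=N_0+1}^Nd_n=\sum_{i=1}^k\ln\frac{N+i}{N_0+i}\ge k\ln\left(1+\frac{N-N_0}{2N_0}\right).$$
If $N\ge(1+4\ln k/k)N_0$, this is at least $k\ln(1+2\ln k/k)\ge\frac32\ln k$. The last step uses $\ln k/k\le(\ln3)/3$ and the bound $\ln(1+y)\ge3y/4$ on $[0,\frac23\ln3]$. That bound follows from concavity and $1+\frac23\ln3>\sqrt3$.

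Hence $a\ge\ln k$ or $b\ge\frac12\ln k\ge\ln C_k$. In either case, (3) gives $F_{N,k}(L)\le\delta$. This proves item 2). ∎

## Appendix C
## Analysis of the High-Confidence Limit

Every policy fails if all gains are below $L/k$. This is the lower bound in (5).

For $i\le k$, the density of $\xi_i$ is at most $k/i$ times that of $(k/i)\xi_i$. Also $\sum_{i\le N}(k/i)\xi_i$ is distributed as $k\max_{i\le N}\xi_i$. Thus (2) gives
$$G_{N,k}(L)\le\frac{k^k}{k!}(1-\eta^{1/k})^N.\tag{C1}$$
Together with (3), this proves (5).

Fix $X>0$. We show by induction on $j$ that
$$F_{n,j}(x)/(1-e^{-x/j})^n\to R_j\quad\text{uniformly for }0<x\le X.\tag{C2}$$
For $j=1$ the ratio is one. Let $j=m+1\ge2$. We compare the dynamic program with strict sub- and supersolutions of its limiting equation, a standard device for monotone schemes [17]. All estimates below are uniform in $x\in(0,X]$.

*Step 1: The dynamic program.* Put $p=1-e^{-x/j}$ and represent a gain $y$ by $u=(1-e^{-y})/p$. For a fresh gain, $u$ is uniform on $(0,1/p)$. Let $p^nH_n(u)$ be the optimal failure probability when $n$ samples remain, the current block has maximum $y$, and $m$ further blocks are allowed. Set $H_n(u)=0$ for $u\ge1/p$. Then $H_n$ is nonincreasing, and $H_n(0)$ is the ratio in (C2). The policy either closes the block or continues it, so
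$$H_{n+1}=\min\{Z_{n+1},KH_n\},\qquad Kf(u)=uf(u)+\int_u^\infty f(v)\,dv,\tag{C3}$$
where $Z_n(u)=p^{-n}F_{n,m}(x-y)$.

Define
$$\chi(u)=\frac{(1-e^{-(x-y)/m})_+}{p}=\frac{\left(1-(1-p)^{j/m}(1-pu)^{-1/m}\right)_+}{p},$$
with $\chi=Z_n=0$ for $u\ge1/p$. By (5) and the induction hypothesis,
$$\chi^n\le Z_n\le e^{m-1}\chi^n,\qquad Z_n=(R_m+o(1))\chi^n$$
uniformly in $u$.

The function $\chi$ is nonincreasing and is concave where positive. It satisfies $\chi(1)=1$ and $\chi'(1)=-1/m$, and $\chi''$ is uniformly bounded near $1$. Writing $w=n(1-u)$, we obtain
$$\chi(u)^n\le e^{w/m}\ \text{ for all }u\ge0,\qquad \chi(u)^n=(1+o(1))e^{w/m}\ \text{ for bounded }w.\tag{C4}$$
For $u\ge1$ we have $KH_n(u)\ge H_n(u)$ and $\chi(u)\le1$. Induction in (C3) then gives $H_n(u)\ge\chi(u)^n$ for $u\ge1$ and $n\ge1$.

*Step 2: Test functions.* For $\omega>0$ and $0\le\kappa<1$, define a continuous function $h$ by
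$$h(w)=(e^{w/m}-\kappa)_+\quad(w\le\omega),\qquad h'(w)=\frac{\omega}{mw}e^{\omega/m+\omega-w}\quad(w\ge\omega).$$
It is bounded, nondecreasing, and at most $e^{w/m}$. Put
$$\mathcal Lh(w)=\int_{-\infty}^wh(v)\,dv-wh(w)-wh'(w),\qquad w^*=m^2/j.$$
Differentiation shows that $\mathcal Lh$ is constant on $[\omega,\infty)$. On $[0,\omega]$ it equals $(j/m)e^{w/m}(w^*-w)$ if $\kappa=0$, and it tends uniformly to that function as $\kappa\to0$.

Let $\varphi_n(u)=h(n(1-u))$. With $w=n(1-u)$,
$$K\varphi_n(u)=h(w)+\frac1n\left(\int_{-\infty}^wh-wh(w)\right),\qquad \varphi_{n+1}(u)=h(w+w/n).\tag{C5}$$
On $[0,\infty)$, the derivative $h'$ is Lipschitz and $h''$ decays exponentially. Hence, uniformly for $w\ge0$,
$$K\varphi_n-\varphi_{n+1}=\mathcal Lh(w)/n+O(n^{-2}).\tag{C6}$$

*Step 3: Upper bound.* Take $\kappa=0$ and $\omega>w^*$. For $w\ge\omega$, (C6) gives $K\varphi_n\le(1-\vartheta/n)\varphi_{n+1}$ for some $\vartheta>0$ and all large $n$. For $w<\omega$, (C4) gives $Z_{n+1}\le(R_m+o(1))\varphi_{n+1}$.

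The number $\Lambda_n=\sup_{x,u}H_n/\varphi_n$ is finite, since $H_n\le e^{m-1}e^{w/m}$ and $w\le n$. As $K$ is a positive operator, (C3) yields
$$\Lambda_{n+1}\le\max\{R_m+o(1),\,(1-\vartheta/n)\Lambda_n\}.$$
Since $\sum1/n$ diverges, $\limsup\Lambda_n\le R_m$. Therefore $\limsup_n\sup_xH_n(0)\le R_mh(\infty)$.

*Step 4: Lower bound.* Take $0<\omega<w^*$ and take $\kappa>0$ so small that $\inf_{w\ge0}\mathcal Lh(w)>0$. Now $h$ vanishes exactly for $w\le w_0:=m\ln\kappa<0$. For some $\vartheta>0$ and all large $n$,
$$K\varphi_n\ge(1+\vartheta/n)\varphi_{n+1}.$$
For $w\ge0$ this follows from (C6). For $w<0$ it follows from (C5), because $h(w)\ge h(w+w/n)$ and
$$\int_{-\infty}^wh+|w|h(w)\ge h(w)\min\left\{\frac{|w_0|}2,\int_{-\infty}^{w_0/2}h\right\}.$$

Also $Z_n\ge(R_m-o(1))\varphi_n$ for all $u\ge0$. To see this, choose $W$ with $e^{W/m}\ge h(\infty)$. Use (C4) on $[w_0,W]$ and monotonicity of $\chi$ for $w>W$.

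Let $\ell_n$ be the infimum of $H_n/\varphi_n$ over all $x$ and $u$ with $\varphi_n(u)>0$. It is positive for large $n$, since on that set $H_n(u)\ge\chi(1-w_0/n)^n\to\kappa$. By (C3),
$$\ell_{n+1}\ge\min\{R_m-o(1),\,(1+\vartheta/n)\ell_n\}.$$
Hence $\liminf\ell_n\ge R_m$, and $\liminf_n\inf_xH_n(0)\ge R_mh(\infty)$.

*Step 5: The constant.* Let $\kappa\to0$ and then $\omega\to w^*$. In both bounds,
$$h(\infty)\to e^{m/j}\left(1+\int_0^\infty\frac{m\,e^{-y}\,dy}{m^2+jy}\right)=\frac{R_j}{R_m}.$$
This proves (C2). Formula (6) follows from $F_{N^*,k}(L)\le\delta<F_{N^*-1,k}(L)$, since $N^*\to\infty$ by (5).

By Jensen's inequality, the last integral is at least $m/(m^2+j)$. Therefore
$$\ln\frac{R_j}{R_m}\ge\frac mj-\ln\left(1-\frac m{j^2}\right)\ge1-\frac1{j^2}.$$
Since $\sum_{j\ge2}j^{-2}<\ln2$, we get $R_k>e^{k-1}/2$. With (C1),
$$\liminf_{N\to\infty}\frac{F_{N,k}(L)}{G_{N,k}(L)}\ge\frac{k!}{k^k}R_k>\frac{C_k}{2}.$$
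This completes item 3). ∎

## Appendix D
## Analysis of the Mean Cost $V_k$

Each stage is handled by the classical reservation-value argument [18]. The resulting recursion can be solved because $Q_0=1$, $Q_j(v)=1$ for $v\le0$, and
$$Q_j(v)=1+\int_0^vQ_{j-1}(w-c)\,dw\qquad(v\ge0).\tag{D1}$$
For $j\ge1$, the function $Q_j$ increases strictly from $1$ to $\infty$ on $[0,\infty)$.

We show by induction on $j$ that the optimal cost from a region of measure $M\eta$, with $M>1$ and $j$ stages, is $1+v$, where $Q_j(v)=M$.

For the $l$th sample of the current stage, let $U_l\eta$ be the measure of the region at its depth. The $U_l$ are independent and uniform on $(0,M)$. Let $J(u)$ be the optimal further cost if the stage ends with $\min_lU_l=u$. Then $J(u)=0$ for $u\le1$. For $u>1$, we have $J(u)=\infty$ if $j=1$, and otherwise $J(u)=c+1+Q_{j-1}^{-1}(u)$ by induction. In all cases, for $w\ge-1$,
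$$J(u)\le1+w\iff u\le Q_{j-1}(w-c).$$
Since $Q_{j-1}(v-c)\le M$, (D1) gives
$$\mathbb E(1+v-J(U_1))_+=\frac1M\int_{-1}^vQ_{j-1}(w-c)\,dw=1.$$

Let $\tau$ be the length of the stage. We may assume $\mathbb E\tau<\infty$. Pathwise,
$$1+v-J\Big(\min_{l\le\tau}U_l\Big)\le\sum_{l\le\tau}(1+v-J(U_l))_+.$$
By Wald's identity, the right side has mean $\mathbb E\tau$. Hence
$$\mathbb E\Big[\tau+J\Big(\min_{l\le\tau}U_l\Big)\Big]\ge1+v.$$
Equality holds when $\tau$ is the first $l$ with $U_l\le Q_{j-1}(v-c)$. This proves item 4).

For item 5), put $v_k=V_k-1$. The condition $Q_k(kc)\ge1/\eta$ is equivalent to $v_k\le kc$, and it holds for large $k$ because $Q_k(kc)\ge1+kc$. If it holds, then $Q_l(v_k)=Q_k(v_k)$ for all $l\ge k$, so $V_l=V_k$. If it fails, then $Q_{k+1}(v_k)>Q_k(v_k)$, so $V_{k+1}<V_k$. Finally, $Q_1(c)=1+c$. ∎

## References

[1] J. Chen, B. Xin, Z. Peng, L. Dou, and J. Zhang, "Optimal contraction theorem for exploration–exploitation tradeoff in search and optimization," *IEEE Trans. Syst., Man, Cybern. A*, vol. 39, no. 3, pp. 680–691, 2009.

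[2] N. R. Patel, R. L. Smith, and Z. B. Zabinsky, "Pure adaptive search in Monte Carlo optimization," *Math. Program.*, vol. 43, pp. 317–328, 1989.

[3] Z. B. Zabinsky and R. L. Smith, "Pure adaptive search in global optimization," *Math. Program.*, vol. 53, pp. 323–338, 1992.

[4] D. W. Bulger and G. R. Wood, "Hesitant adaptive search for global optimisation," *Math. Program.*, vol. 81, pp. 89–102, 1998.

[5] A. Guyader, N. Hengartner, and E. Matzner-Løber, "Simulation and estimation of extreme quantiles and extreme probabilities," *Appl. Math. Optim.*, vol. 64, pp. 171–196, 2011.

[6] A. Lagnoux, "Rare event simulation," *Probab. Eng. Inf. Sci.*, vol. 20, pp. 45–66, 2006.

[7] C. Derman, G. J. Lieberman, and S. M. Ross, "A sequential stochastic assignment problem," *Manage. Sci.*, vol. 18, no. 7, pp. 349–355, 1972.

[8] A. Arlotto and I. Gurvich, "Uniformly bounded regret in the multi-secretary problem," arXiv:1710.07719, 2017.

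[9] R. L. Bray, "Logarithmic regret in multisecretary and online linear programs with continuous valuations," arXiv:1912.08917, 2019.

[10] J. Kong and K. Murthy, "Multiunit I.I.D. prophet inequalities via extreme value asymptotics," arXiv:2602.18756, 2026.

[11] J. Zhang, "Tight lower bounds for the multi-secretary problem via Bellman certificates," arXiv:2607.02150, 2026.

[12] G. Baharian and S. H. Jacobson, "Stochastic sequential assignment problem with threshold criteria," *Probab. Eng. Inf. Sci.*, vol. 27, no. 3, pp. 277–296, 2013.

[13] G. Baharian and S. H. Jacobson, "Limiting behavior of the target-dependent stochastic sequential assignment problem," *J. Appl. Probab.*, vol. 51, no. 4, pp. 943–953, 2014.

[14] A. Rényi, "On the theory of order statistics," *Acta Math. Acad. Sci. Hungar.*, vol. 4, pp. 191–231, 1953.

[15] S. Karlin, F. Proschan, and R. E. Barlow, "Moment inequalities of Pólya frequency functions," *Pacific J. Math.*, vol. 11, pp. 1023–1033, 1961.

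[16] L. H. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality," *Bull. Amer. Math. Soc.*, vol. 55, pp. 961–962, 1949.

[17] G. Barles and P. E. Souganidis, "Convergence of approximation schemes for fully nonlinear second order equations," *Asymptotic Anal.*, vol. 4, pp. 271–283, 1991.

[18] Y. S. Chow, H. Robbins, and D. Siegmund, *Great Expectations: The Theory of Optimal Stopping*. Boston, MA: Houghton Mifflin, 1971.
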